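\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem*{lemma}{Lemma}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FNR}{\mathrm{FNR}}

\title{\bf\Large Error Control of the Sequential Benjamini--Hochberg Procedure: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit Bartroff and Song's theorem on the false discovery rate (FDR) and false nondiscovery rate (FNR) of their Sequential BH Procedure. Its first half, for arbitrarily dependent data streams, is proved here at full strength in a few lines, by summarizing each stream in one integer. Its second half, which removes the logarithmic inflation factor under independence, cannot be proved because it is false. We give a counterexample with two independent streams and two looks at the data, and then two replacements for the false half. For independent streams, under two further conditions, the original procedure satisfies the claimed FDR bound up to a factor $1-\log(1-\beta)$, where $\beta$ is the nominal FNR level. The step-down version of the procedure satisfies the claimed bounds with no factor at all.
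\end{abstract}

\section{Introduction}\label{sec:intro}

The procedure of \citet{BH95}, hereafter BH, controls the false discovery rate (FDR) for independent $p$-values. \citet{BY01} showed that arbitrary dependence among $K$ $p$-values costs at most a factor $\Delta_K$, where $\Delta_j=\sum_{i=1}^j1/i$. \citet{BS20} carried the procedure over to $K$ data streams, each sampled until its null hypothesis is accepted or rejected, with the aim of controlling the false nondiscovery rate (FNR) as well. Suppose that $K_0$ null hypotheses are true and $K_1$ are false, and that the nominal levels are $\alpha$ and $\beta$. Their main result (their Theorem~3.1) asserts that
\begin{equation}\label{arb}
\FDR\le\Delta_K\frac{K_0}{K}\alpha\quad\mbox{and}\quad\FNR\le\Delta_K\frac{K_1}{K}\beta
\end{equation}
under arbitrary dependence, and that
\begin{equation}\label{ind}
\FDR\le\frac{K_0}{K}\alpha\quad\mbox{and}\quad\FNR\le\frac{K_1}{K}\beta
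\end{equation}
when the streams with true (resp.\ false) null hypotheses are independent. The original proof, the only one known to us, partitions the sample space according to the hypotheses rejected, regroups the pieces through several families of events, and rearranges a triple sum.

Our goal is a simpler proof. We reach it for \eqref{arb}, but not for \eqref{ind}: Section~\ref{sec:ex} shows that \emph{\eqref{ind} is false, even when all the streams are independent}. In Section~\ref{sec:control} we obtain \eqref{arb} from one pathwise inequality and one expectation, and give corrected bounds under independence. In Section~\ref{sec:down} we show that \eqref{ind} does hold for independent streams if the procedure steps down instead of up. Section~\ref{sec:more} has two further counterexamples, one with likelihood ratio statistics and one in which the FDR exceeds $\alpha$ itself. The proofs, which are in the Appendix, rely on no result from the multiple testing literature.

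Our arguments owe much to the fixed sample size theory. The pathwise property \eqref{key} below is the self-consistency condition of \citet{BR08}. Once it is in hand, the step to \eqref{arb} is the argument of \citet{WR22} and \citet[second proof of Theorem~4]{Wang22}, with the e-values stripped out. What we add there is the reduction of a whole stream to one integer, after which no sequential reasoning is needed. Our lemma in the Appendix is the BH theorem with its standard leave-one-out proof \citep[see][Section~2]{Wang22}. Bounding the false discovery proportion through the true null hypotheses alone is an idea found in \citet{Su18}. The harmonic factor in Theorem~\ref{thm:ind}(i) appears, up to an additive error, in work of \citet[Corollary~2.3]{Wei26} on the fixed sample size BH procedure.

In the sequential literature, it is known that the BH guarantee under independence need not survive a data-dependent stopping time; see \citet{JPW15} and \citet[Section~6.4]{dH26}. Our examples show that the Sequential BH Procedure's own stopping rule is enough to break it. The step-down procedure of Section~\ref{sec:down} is due to \citet{Bartroff18}, and \citet{HB24} bounded its FDR and FNR under arbitrary dependence. We are not aware of an earlier counterexample to \eqref{ind}, or of an earlier proof of \eqref{ind} for the step-down procedure.

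\section{Motivating Example: Two Independent Streams}\label{sec:ex}

Let $K=2$ and let both test statistics have critical values $-2,-1,1,2$. The Sequential BH Procedure then rejects a hypothesis when its statistic is at least $2$. A value of at least $1$ suffices if the other hypothesis has been rejected, or is undecided and also has a statistic of at least $1$. Acceptance is the mirror image. The theorem requires that, under the null hypothesis, a statistic reaches $[2,\infty)$ and $[1,\infty)$ before $(-\infty,-2]$ with probabilities at most $\alpha/2$ and $\alpha$, respectively. The mirror image is required under the alternative, with $\beta$ in place of $\alpha$.

Write $(x,y)$ for a statistic that equals $x$ at time $1$ and $y$ from then on. The rows of Table~\ref{tab:two} give a null distribution and the columns an alternative distribution that meet these requirements. Let the streams be independent, with the first null hypothesis true and the second false.

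\begin{table}[htp]
\caption{The false discovery proportion for each pair of paths.}\label{tab:two}
\begin{center}
\begin{tabular}{|cc|cc|}
\hline
&&\multicolumn{2}{c|}{Stream 2 (false null)}\\
\multicolumn{2}{|c|}{Stream 1 (true null)}&$(2,2)$&$(1,-2)$\\
Path&Probability&$1-\beta/2$&$\beta/2$\\ \hline
$(0,2)$&$\alpha/2$&$1/2$&$1$\\
$(1,-2)$&$\alpha/2$&$1/2$&$1/2$\\
$(-2,-2)$&$1-\alpha$&$0$&$0$\\ \hline
\end{tabular}
\end{center}
\end{table}

In the second row both hypotheses are rejected at time $1$. In the first row the true hypothesis is not rejected until time $2$, which is too late to help a second stream following $(1,-2)$. Hence, for all $\alpha,\beta\in(0,1)$,
\[
\FDR=\frac{\alpha}{2}+\frac{\alpha\beta}{8}>\frac{\alpha}{2}=\frac{K_0}{K}\alpha,
\]
contradicting \eqref{ind}. The mirror image of the example contradicts the FNR bound. The same table describes the rejective procedure of \citet{BS20} truncated at time $3$, so the independence part of their Theorem~4.1 fails too.

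The faulty step in the original proof is the factorization $P(W_{k,s}\cap U_{s,k})=P(W_{k,s})P(U_{s,k})$, in the notation used there. It treats the total number of rejections, when the $k$th hypothesis is rejected, as a function of the other streams. That is correct for a fixed sample size. In the last column of Table~\ref{tab:two}, however, the total is $1$ or $2$ depending on the first stream's own path.

\section{Control of FDR and FNR}\label{sec:control}

\subsection{Notation and Setup}

For $k\in[K]=\{1,\ldots,K\}$, stream $k$ is governed by a parameter $\theta^{(k)}$, about which there are disjoint null and alternative hypotheses $H^{(k)}$ and $G^{(k)}$. We call $H^{(k)}$, and also its stream, \emph{true} if $\theta^{(k)}\in H^{(k)}$ and \emph{false} if $\theta^{(k)}\in G^{(k)}$. It may be neither. The parameters are arbitrary and fixed throughout. Let $R$ and $S$ be the numbers of null hypotheses ever rejected and accepted, $V$ the number of true ones rejected, and $U$ the number of false ones accepted. With $\vee$ denoting maximum,
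\[
\FDR=E\left(\frac{V}{R\vee1}\right)\quad\mbox{and}\quad\FNR=E\left(\frac{U}{S\vee1}\right).
\]

Each stream has a sequential test statistic, computed from that stream alone, with lower and upper critical values $A_s^{(k)}$ and $B_s^{(k)}$, $s\in[K]$. As in \citet{BS20}, the statistic is standardized by an increasing map that sends these values to $-b_s$ and $b_s$, where
\[
b_s=K-s+1.
\]
Let $Y_n^{(k)}$ be the standardized statistic at time $n$. It is defined for every $n$, whether or not the stream is still being sampled. Define the \emph{upper and lower levels} of stream $k$ by
\begin{align*}
L_k&=\min\{s\in[K]:\ \mbox{for some $n$, }Y_n^{(k)}\ge b_s\mbox{ and }Y_{n'}^{(k)}>-K\mbox{ for all }n'<n\},\\
M_k&=\min\{s\in[K]:\ \mbox{for some $n$, }Y_n^{(k)}\le -b_s\mbox{ and }Y_{n'}^{(k)}<K\mbox{ for all }n'<n\},
\end{align*}
with $\min\emptyset=\infty$ and $1/\infty=0$. The marginal type~I and~II error bounds assumed by \citet{BS20} say exactly that, for all $s\in[K]$,
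\begin{equation}\label{marg}
P(L_k\le s)\le\frac{s\alpha}{K}\ \mbox{ if $H^{(k)}$ is true},\qquad
P(M_k\le s)\le\frac{s\beta}{K}\ \mbox{ if $H^{(k)}$ is false}.
\end{equation}

\subsection{The Sequential BH Procedure}

A hypothesis and its statistic are \emph{active} until the hypothesis is accepted or rejected. At time $n=1,2,\ldots$, with $r$ rejections and $a$ acceptances made so far, the procedure acts as follows.
\begin{enumerate}
\item Find the largest $m\ge1$, if there is one, such that at least $m$ active statistics satisfy $Y_n^{(k)}\ge b_{r+m}$. Reject the hypotheses with the $m$ largest active statistics.
\item Find the largest $m\ge1$, if there is one, such that at least $m$ active statistics satisfy $Y_n^{(k)}\le-b_{a+m}$. Accept the hypotheses with the $m$ smallest active statistics.
\item Terminate if nothing is active, and otherwise go on to time $n+1$.
\end{enumerate}
Three remarks precede the main result.
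\begin{enumerate}[(A)]
\item This is the procedure of \citet[Section~3.2]{BS20}, whose ``stages'' end at the times when step~1 or~2 makes a decision. The two steps cannot conflict, since rejection needs a positive statistic and acceptance a negative one.
\item An active hypothesis with $Y_n^{(k)}\le-K$ is accepted at once. Indeed, if its statistic is the $\ell$th smallest, then $\ell$ active statistics are at most $-K\le-b_{a+\ell}$.
\item Negating the statistics and exchanging $(H^{(k)},\alpha)$ with $(G^{(k)},\beta)$ exchanges rejection with acceptance, $L_k$ with $M_k$, and FDR with FNR. So only the statements about FDR need proof.
\end{enumerate}

\begin{theorem}\label{thm:arb}
Let $\alpha,\beta\in(0,1)$ and assume \eqref{marg}. Then, whatever the joint distribution of the streams, the Sequential BH Procedure satisfies \eqref{arb}.
\end{theorem}

The proof rests on the implications
\begin{equation}\label{key}
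H^{(k)}\mbox{ rejected}\ \Longrightarrow\ L_k\le R,\qquad
H^{(k)}\mbox{ accepted}\ \Longrightarrow\ M_k\le S.
\end{equation}
By the first, a true hypothesis adds at most $1/L_k$ to the false discovery proportion, and this quantity involves no other stream. The same implications give the following substitute for \eqref{ind}.

\begin{theorem}\label{thm:ind}
In the setting of Theorem~\ref{thm:arb}, let $c(x)=1-\log(1-x)$.
\begin{enumerate}[(i)]
\item If the true streams are independent, then $\FDR\le\Delta_{K-K_0+1}K_0\alpha/K$. If the false streams are independent, then $\FNR\le\Delta_{K-K_1+1}K_1\beta/K$.
\item If all the streams are independent, $K_0+K_1=K$, and the procedure terminates almost surely, then
\[
\FDR\le c(\beta)\frac{K_0}{K}\alpha\quad\mbox{and}\quad\FNR\le c(\alpha)\frac{K_1}{K}\beta.
\]
\end{enumerate}
\end{theorem}

Part~(i) has exactly the hypotheses under which \eqref{ind} was claimed, and it confirms the claimed FDR bound when $K_0=K$. The factors in part~(ii) do not depend on $K$. Since $c$ is increasing and at least $1$, critical values designed for the levels $\alpha/c(\beta)$ and $\beta/c(\alpha)$ restore \eqref{ind} in that setting. For $\alpha=.05$ and $\beta=.2$, the design levels $.0408$ and $.19$ suffice.

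\section{A Step-Down Procedure Controlling FDR and FNR Without Inflation}\label{sec:down}

Instead of changing the critical values, one can change the decision rule. In Section~\ref{sec:ex} the excess comes from two hypotheses being rejected together when neither could be rejected alone. The \emph{step-down procedure} rules this out by replacing steps~1 and~2 with the following, ties being broken by index.
\begin{enumerate}
\item[$1'$.] While the largest active statistic is at least $b_{r+1}$, reject its hypothesis and increase $r$ by one.
\item[$2'$.] While the smallest active statistic is at most $-b_{a+1}$, accept its hypothesis and increase $a$ by one.
\end{enumerate}
This is the generic procedure in \citet[Section~3.1]{HB24} with the BH step values. For the fixed sample size counterpart of the next FDR bound, see \citet{Sarkar02}.

\begin{theorem}\label{thm:down}
Let $\alpha,\beta\in(0,1)$ and assume \eqref{marg}. The step-down procedure satisfies \eqref{arb} under arbitrary dependence. It satisfies the FDR (resp.\ FNR) bound in \eqref{ind} if each true (resp.\ false) stream is independent of the collection of the other $K-1$ streams.
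\end{theorem}

Independence among the true streams alone would not be enough. In Table~\ref{tab:two}, which has only one true stream, take $\alpha=\beta$ and let stream~2 follow $(1,-2)$ exactly when stream~1 follows $(0,2)$. Both procedures then have $\FDR=3\alpha/4$, which attains the bounds in Theorems~\ref{thm:arb} and~\ref{thm:ind}(i).

\section{Further Examples}\label{sec:more}

We return to the original procedure, with independent streams.

\subsection{Simple Hypotheses and Likelihood Ratios}

The bound \eqref{ind} can fail even for i.i.d.\ observations, likelihood ratio statistics and constant boundaries. Let $K=2$, $\alpha=1/8$ and $\beta=1/16$. Each observation takes one of four values, which we label by their likelihood ratios:
\begin{center}
\begin{tabular}{|l|cccc|cccc|}
\hline
&\multicolumn{4}{c|}{Stream 1}&\multicolumn{4}{c|}{Stream 2}\\
Likelihood ratio&$0$&$2$&$3$&$\infty$&$0$&$1/20$&$3$&$\infty$\\ \hline
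Null&$3/4$&$1/6$&$1/12$&$0$&$5/12$&$1/2$&$1/12$&$0$\\
Alternative&$0$&$1/3$&$1/4$&$5/12$&$0$&$1/40$&$1/4$&$29/40$\\ \hline
\end{tabular}
\end{center}
The statistic is the running product of these ratios, and $(A_1,A_2,B_2,B_1)=(1/4,1/2,3,4)$ in both streams. Every path leaves $(1/4,4)$ by time $2$. Under the null hypothesis, $P(L_k\le1)$ and $P(L_k\le2)$ are $1/16$ and $1/8$ for $k=1$, and $1/144$ and $1/12$ for $k=2$. Under the alternative, $P(M_1\le2)=0$ and $P(M_2\le2)=1/32$. So \eqref{marg} holds.

Let $H^{(1)}$ be true and $H^{(2)}$ false, and condition on stream~2. If it leaves $(1/4,4)$ upward, then $H^{(2)}$ is rejected, and $H^{(1)}$ is rejected exactly when $L_1\le2$. If it leaves downward at time $1$, then $H^{(2)}$ is accepted, and $H^{(1)}$ is rejected exactly when $L_1=1$. Either way the conditional FDR is $1/16$. There remains the path $3,\,3/20$, of probability $1/160$. On it, both hypotheses are rejected if stream~1 starts at $3$, and only $H^{(1)}$ is rejected if stream~1 starts at $2$ and then rises. The conditional FDR is $\frac12\cdot\frac1{12}+\frac16\cdot\frac14=\frac1{12}$. Therefore $\FDR>1/16=K_0\alpha/K$.

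\subsection{Exceeding the Nominal Level}

The weaker claim $\FDR\le\alpha$ is also false, as an extension of Table~\ref{tab:two} shows.

\begin{proposition}\label{prop:exceed}
Let $K\ge3$, $\alpha,\beta\in(0,1)$ and $\pi_0=(K-1)/K$. There are $K$ independent streams satisfying \eqref{marg}, with $K_0=K-1$ and $K_1=1$, on which the Sequential BH Procedure terminates by time $2$ and has
\[
\FDR\ge\pi_0\alpha\left(1+\frac{\pi_0\beta(1-3\alpha)}{2}\right).
\]
In particular, $\FDR>.0513$ when $K=20$, $\alpha=.05$ and $\beta=.2$.
\end{proposition}

\section{Discussion}

The guarantee \eqref{arb} for the Sequential BH Procedure stands, and its proof applies to any procedure satisfying \eqref{key}. The guarantee \eqref{ind} does not stand, but for independent streams it can be recovered by stepping down or, under the conditions of Theorem~\ref{thm:ind}(ii), by modestly lowering the design levels. Our examples do not conflict with the simulations of \citet{BS20}, and \eqref{ind} may well hold for the Bernoulli and normal models studied there.

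We have not determined the best factor in Theorem~\ref{thm:ind}(ii). Letting $K\to\infty$ and $\alpha\to0$ in Proposition~\ref{prop:exceed} shows that the best FDR factor depending only on $\beta$ lies between $1+\beta/2$ and $c(\beta)=1+\beta+O(\beta^2)$.

\section*{Appendix: Proofs}

\subsection*{Proof of Theorem~\ref{thm:arb}}

Suppose that $H^{(k)}$ is rejected at time $n$. Then $Y_n^{(k)}\ge b_{r+m}$ with $r+m\le R$, and by Remark~(B) the statistic exceeded $-K$ at all earlier times. So $L_k\le R$, which with Remark~(C) proves \eqref{key}.

By \eqref{marg}, the level $L_k$ of a true stream is stochastically at least as large as a variable with mass $\alpha/K$ at each of $1,\ldots,K$ and the remaining mass at $\infty$. Hence
\[
\FDR\le\sum_{k\ \mathrm{true}}E\left(\frac1{L_k}\right)\le K_0\sum_{s=1}^K\frac{\alpha}{K}\cdot\frac1s=\Delta_K\frac{K_0}{K}\alpha.\tag*{$\square$}
\]

\subsection*{Proof of Theorem~\ref{thm:ind}}

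For a set $J$ of true streams and integers $s,t\ge0$, let
\begin{gather*}
N(s)=\#\{k\in J:L_k\le s\},\\
V_t=\max\{v\ge0:N(v+t)\ge v\},\qquad Z_t=\frac{V_t}{(V_t+t)\vee1},
\end{gather*}
where $v$ ranges over integers. Thus $Z_t$ is the false discovery proportion of the fixed sample size BH rule applied to these levels, when $t$ other rejections are granted for free.

\begin{lemma}
If the streams in $J$ are independent, then $EZ_t\le|J|\alpha/K$. Equality holds if $P(L_k\le s)=s\alpha/K$ for all $k\in J$ and $1\le s\le|J|+t$.
\end{lemma}

\begin{proof}
The number $Q=V_t+t$ is the largest $s$ with $N(s)+t\ge s$, and maximality forces $N(Q)=V_t$. Let $Q_k$ be the value of $Q$ when $L_k$ is replaced by $1$, so that $Q\vee1\le Q_k\le|J|+t$. If $L_k\le Q_k$, the replacement does not change $N(Q_k)$, and so $Q=Q_k$. It follows that
\[
Z_t=\sum_{k\in J}\frac{1\{L_k\le Q\}}{Q\vee1}=\sum_{k\in J}\frac{1\{L_k\le Q_k\}}{Q_k}.
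\]
Now $Q_k$ is independent of $L_k$, and \eqref{marg} holds for $s>K$ too, since $L_k$ takes no finite value above $K$. Given $Q_k$, the $k$th term therefore has mean at most $\alpha/K$, with equality in the stated case.
\end{proof}

Take $J$ to be the set of all true streams, and put $d=K-K_0$ and $T=R-V\le d$. By \eqref{key}, $N(V+T)\ge V$. Hence $V\le V_T$ and $V/(R\vee1)\le Z_T$. Since $V_{t+1}\ge V_t$, whenever $V_t\ge1$ we have
\[
Z_t-Z_{t+1}\le\frac{V_t}{V_t+t}-\frac{V_t}{V_t+t+1}=\frac{Z_t}{V_t+t+1}\le\frac{Z_t}{t+2}.
\]
The inequality between the two ends is trivial when $V_t=0$. Summing over $T\le t<d$ gives
\begin{equation}\label{tele}
\frac{V}{R\vee1}\le Z_d+\sum_{t=0}^{d-1}\frac{Z_t}{t+2}\,1\{T\le t\}.
\end{equation}
Dropping the indicators and applying the lemma proves (i).

In the setting of (ii), $d=K_1$. Let $T_0$ be the number of false streams with $M_k=\infty$. By \eqref{key} their hypotheses are never accepted, so they are almost surely rejected and $T\ge T_0$. The count $T_0$ is independent of the $Z_t$, and by \eqref{marg} it is stochastically at least as large as $D\sim\mathrm{Binomial}(d,1-\beta)$. So \eqref{tele} and the lemma give
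\[
\FDR\le\frac{K_0}{K}\alpha\left(1+E\sum_{t=D}^{d-1}\frac1{t+2}\right).
\]
Finally, by Jensen's inequality and the identity $\frac{d+1}{j+1}\binom dj=\binom{d+1}{j+1}$,
\[
E\sum_{t=D}^{d-1}\frac1{t+2}\le E\log\frac{d+1}{D+1}\le\log E\,\frac{d+1}{D+1}=\log\frac{1-\beta^{d+1}}{1-\beta},
\]
which is at most $c(\beta)-1$.\qed

\subsection*{Proof of Theorem~\ref{thm:down}}

Remarks~(B) and~(C) hold for the step-down procedure. So, as in the proof of Theorem~\ref{thm:arb}, if $H^{(k)}$ is the $(r+1)$st hypothesis rejected then $L_k\le r+1\le R$, and \eqref{arb} follows as before.

Now fix a true stream $k$. Alongside the actual run of the procedure, consider a \emph{frozen} run in which $Y_n^{(k)}$ is replaced by $0$ for all $n$. The frozen run never decides $H^{(k)}$. Its total number of rejections $R'\le K-1$ is a function of the other streams, and so is independent of $L_k$. We claim that
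\begin{equation}\label{sandwich}
H^{(k)}\mbox{ rejected in the actual run}\ \Longrightarrow\ L_k\le R'+1\le R.
\end{equation}
Granting this, the contribution of stream $k$ to the FDR is at most
\[
E\left(\frac{1\{L_k\le R'+1\}}{R'+1}\right)\le\frac{\alpha}{K},
\]
and summing over the true streams gives the bound.

To prove \eqref{sandwich}, let $H^{(k)}$ be the $(r+1)$st rejection of the actual run. The two runs make the same decisions before that one, so $r\le R'$ and $L_k\le R'+1$.

For the other inequality, let $\mathcal R_n$ and $\mathcal A_n$ be the sets of indices rejected and accepted by the end of time $n$, with primes for the frozen run. We show by induction that
\[
\mathcal R_n'\subseteq\mathcal R_n\quad\mbox{and}\quad\mathcal A_n\subseteq\mathcal A_n'.
\]
All four sets are empty for $n=0$. Assume both inclusions at time $n-1$, and suppose that $j$ is the first index outside $\mathcal R_n$ that the frozen run rejects at time $n$. All earlier frozen rejections lie in $\mathcal R_n$, so $Y_n^{(j)}\ge b_{|\mathcal R_n|+1}>0$. Also $j\notin\mathcal A_{n-1}$, because $j\notin\mathcal A_{n-1}'$. So $j$ is still active when the actual run leaves step~$1'$ at time $n$, although it meets the rejection threshold. This is a contradiction. The second inclusion follows in the same way with the runs and the signs exchanged: an index accepted by the actual run is not $k$, and so has the same statistic in both runs.

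Thus the actual run rejects everything that the frozen run rejects, and $H^{(k)}$ besides. Hence $R\ge R'+1$.\qed

\subsection*{Proof of Proposition~\ref{prop:exceed}}

We describe standardized statistics by their paths, as in Section~\ref{sec:ex}. Under the null hypothesis, let each of the $K$ paths
\[
(b_3,K),\ (b_2,-K),\ (b_3,-K),\ \ldots,\ (b_K,-K)
\]
have probability $\alpha/K$, and let $(-K,-K)$ have probability $1-\alpha$. Their upper levels are $1,2,\ldots,K$ and $\infty$. Under the alternative, let the \emph{falling} path $(b_2,-2)$ have probability $\pi_0\beta$, and let $(K,K)$ have the remaining probability. Their lower levels are $K-1$ and $\infty$. So \eqref{marg} holds. Take the streams to be independent, with stream $K$ false and the rest true, and use the notation of the lemma with $J=[K-1]$.

At time $1$, exactly $N(s)+1$ statistics are at least $b_s$, for $3\le s\le K$. A true hypothesis still active at time $2$ is rejected if its level is $1$ and accepted otherwise. There are three cases.
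\begin{itemize}
\item If $V_1=0$, every true hypothesis is accepted. If stream $K$ is falling then $H^{(K)}$ is accepted at time $2$, and otherwise it is rejected at time $1$.
\item If $V_1\ge2$, then $H^{(K)}$ and $V_1$ true hypotheses, including any of level $1$, are rejected at time $1$. The rest are accepted.
\item If $V_1=1$, exactly one true stream $k$ has $L_k\le2$, and the other true hypotheses are accepted. If $L_k=2$, then $H^{(k)}$ and $H^{(K)}$ are rejected at time $1$. If $L_k=1$, then $H^{(k)}$ is rejected at time $2$, and $H^{(K)}$ is rejected at time $1$ unless stream $K$ is falling. If it is falling, then $H^{(K)}$ is the $(K-1)$st acceptance at time $2$, because $-2=-b_{K-1}$.
\end{itemize}
So the procedure terminates by time $2$, and $V/(R\vee1)=Z_1+\frac12 1_F$, where $F$ is the event that stream $K$ is falling, $V_1=1$, and some true stream has level $1$.

The lemma gives $EZ_1=\pi_0\alpha$. When $L_k=1$, we have $V_1=1+V_2'$, where a prime now denotes a quantity computed from $J\setminus\{k\}$. Since $Z_2'\ge1/3$ whenever $V_2'\ge1$, the lemma also gives $P(V_2'\ge1)\le3\alpha$. On $F$ the true stream of level $1$ is unique, so by independence
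\[
P(F)\ge\pi_0\beta\cdot(K-1)\frac{\alpha}{K}(1-3\alpha).
\]
The result follows from $\FDR=\pi_0\alpha+P(F)/2$.\qed

\end{document}
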